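# Every CVaR Level Has a Price: The Sample Complexity of Monte-Carlo Planning with Static Risk Measures

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for risk-sensitive tree search mostly concern nested criteria, which apply a risk measure one step at a time. We determine the cost of planning for the risk of the whole return. Fix any spectral risk measure and any horizon $H\ge2$, and allow arbitrary state spaces. Up to logarithms and a constant rescaling of the accuracy $\varepsilon$, the minimax number of simulator calls is a product of two numbers: the samples needed to evaluate one policy, and the number of conditional value-at-risk (CVaR) levels needed to approximate the measure. Static $\mathrm{CVaR}_\tau$ therefore costs $\widetilde\Theta(\tau^{-1}\varepsilon^{-2})$. The Gini, Wang and exponential spectral measures cost $\widetilde\Theta(\varepsilon^{-5/2})$, so their optimal root error after $n$ calls decays like $n^{-2/5}$ rather than $n^{-1/2}$. The upper bound comes from **Curve-Backup Multilevel Search (CUBS)**, whose V-nodes store a curve of truncated values. The lower bound needs only two steps and two actions. We also show that the worst-case exponent is $5/2$ for risk-averse Wasserstein-Lipschitz objectives, and $3$ without risk aversion.

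## 1 Introduction

Monte-Carlo planners choose actions by simulating from the current state, which lets them work in state spaces too large to enumerate. Trinh et al. [1] recently made tree search sensitive to tail risk by storing distributions at Q-edges and scalars at V-nodes. They give an $O(n^{-1/2})$ root error bound for nested CVaR. They point out that this target differs from the static risk of the return, and they list distributional V-nodes as future work. A user who cares about the final outcome of a treatment or an investment is asking about static risk. Can static risk be planned for at the Monte-Carlo rate?

A small example shows the difficulty. Score a return $G$ by the Gini criterion $\mathbb E\min(G,G')$, where $G'$ is an independent copy of $G$. The root moves to one of two equally likely states. In each, the agent can take $1/2$ for sure, or gamble on receiving $1$ with probability $0.7$ and $0$ otherwise. Playing safe in both states scores $0.5$, and gambling in both scores $0.49$. Gambling in exactly one scores only $0.4225$. The best action in one branch thus depends on the action planned in the other, although only one branch is ever visited.

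This paper measures the statistical cost of that coupling. For every spectral risk measure, we prove that, up to logarithms,

$$
\text{cost of planning}\;=\;\text{number of CVaR levels}\;\times\;\text{cost of evaluating one policy}.
$$

Our contributions are:

- A lower bound of this product form, with absolute constants and no logarithmic loss, for every spectral risk measure and every adaptive planner.
- A matching planner, CUBS, that returns a value and a near-optimal policy. It needs no action gaps or finite transition supports, and the spectrum may be unbounded.
- Sharp exponents for the standard spectral measures, and for the classes of all Lipschitz objectives and all risk-averse Lipschitz objectives.

To our knowledge, these are the first matching bounds for static spectral risk that do not depend on the state space.

## 2 Related Work

**Planning with a simulator.** Sparse sampling [2] has a cost independent of the state space, but its exponent in $1/\varepsilon$ grows with the horizon. Multilevel Monte Carlo [3] avoids this for Bellman equations [4] and repeatedly nested expectations [5]. It has also been applied to the CVaR of a conditional expectation [6]. Our Q-edge estimator is the multilevel recursion of Beck et al. [4]. Risk-sensitive planners with guarantees exist for nested CVaR [1, 7] and entropic risk [8], both of which obey a Bellman equation.

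**Static risk in MDPs.** A spectral measure [9] is an infimum of penalized expected disutilities [10]. Each inner problem can be solved by tracking the accumulated reward [11, 12], and we use this reduction. The scope of distributional dynamic programming is studied in [13, 14]. Learning guarantees for static criteria [15, 16, 17] scale with the number of states or assume a Lipschitz control model. The closest is due to Chávez and Li [17], who take a union bound over a parametric family of disutilities and pay for its dimension. We take such a union bound too, and prove that its price is unavoidable. Risk estimation for a fixed policy is studied in [18].

**Hardness.** Optimizing rank-dependent utility in a known decision tree is NP-hard [19]. Our lower bound concerns samples and allows unlimited computation. It borrows from property testing the fact that sparse parity systems look random on small sets of equations [20, 21]. We embed such a system in an arbitrary spectral measure and make each right-hand side as costly to read as a full policy evaluation.

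## 3 Setting

**MDP and finite-depth planning.** The MDP has horizon $H$, $K$ actions and a standard Borel state space whose states record their depth. A simulator call at $(s,a)$ returns an independent sample of the reward and the next state. A *node* $x$ is a history, and $x_0$ is the root. The total return is normalized so that $G\in[0,1]$. Discounting and a terminal rollout can be absorbed into the rewards. We work with the loss $Y=1-G$. Policies may use the history and a random seed, so the achievable laws of $Y$ form a convex set.

**Static spectral risk.** A *distortion* is a continuous nondecreasing $g:[0,1]\to[0,1]$ with $g(0)=0$ and $g(1)=1$. Set

$$
R_g(Y)=\int_0^1 g\big(\mathbb P(Y>t)\big)\,dt,\qquad R^\star=\inf_\pi R_g(Y).
$$

The measure is *spectral* if $g$ is concave. The choice $g_\tau(p)=\min(p/\tau,1)$, with $\tau\in(0,1]$, gives one minus the lower-tail $\mathrm{CVaR}_\tau$ of $G$. The choice $g(p)=2p-p^2$ gives one minus the Gini score above.

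**Sample complexity.** Let $N_g(\varepsilon)$ be the smallest budget of calls with which some algorithm estimates $R^\star$ within $\varepsilon$, with probability at least $3/4$, in every MDP. Let $E_g(\varepsilon)$ be the corresponding number of i.i.d. samples needed to estimate $R_g(Y)$ for an unknown law on $[0,1]$. A root action is *$\varepsilon$-optimal* if the infimum of the risk over policies starting with it is at most $R^\star+\varepsilon$.

**Two parameters of a spectral measure.** The *level count* $k_g(\varepsilon)$ is the least $k$ such that a convex combination of $k$ functions $g_\tau$ is uniformly within $\varepsilon$ of $g$. The *tail scale* is

$$
\sigma_g(\varepsilon)=\max_{0<p\le1}\frac{g(p)-\varepsilon}{\sqrt p}\;\ge\;1-\varepsilon .
$$

Both are finite and nonincreasing in $\varepsilon\in(0,1)$. The symbols $\widetilde O$ and $\widetilde\Theta$ hide logarithmic factors, with $H$ and $K$ fixed.

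## 4 Algorithm

Fix a concave $g$, an accuracy $\varepsilon\le1/2$ and a failure probability $\delta$. Put $\eta=\varepsilon/8$, $k=k_g(\eta)$ and $\sigma=\sigma_g(\eta)$.

### 4.1 A Finite Family of Disutilities

Define truncation levels $T_0=0$ and $T_j=2^{j-1}$ for $j\ge1$. Let $I$ be the least index with $T_I\ge\sigma^2/(4\eta)$. Then

$$
I\ge3,\qquad \eta2^I\le\sigma^2. \tag{1}
$$

The mixture defining $k$ is the minimum of at most $k+1$ affine functions with slopes $z_i\ge0$. Put $\Lambda=\{z_i\wedge T_I\}$. Cut $[0,1)$ into $\lceil1/\eta\rceil$ equal cells, and let $\mathcal F$ be the set of nondecreasing functions $f:[0,1)\to\Lambda$ that are constant on cells. Thus $|\mathcal F|\le(\lceil1/\eta\rceil+1)^k$. Define

$$
g^*(z)=\max_{p\in[0,1]}\{g(p)-zp\},\qquad u_f(y)=\int_0^y f(t)\,dt,\qquad c_f=\int_0^1g^*(f(t))\,dt .
$$

### 4.2 Value Curves

For a disutility $u:[0,1]\to[0,T_I]$ and $0\le j\le I$, set $V_j(x)=u(Y)\wedge T_j$ at depth $H$. At earlier nodes set

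$$
Q_j(x,a)=\mathbb E[V_j(x')\mid x,a],\qquad V_j(x)=\min_aQ_j(x,a).
$$

By dynamic programming, $V_j(x_0)=\inf_\pi\mathbb E[u(Y)\wedge T_j]$. The *value curve* $V(x)=(V_0(x),\dots,V_I(x))$ is nondecreasing and starts at zero. We write $V^f$ when $u=u_f$.

### 4.3 Multilevel Q-Edges and the Curve Backup

The procedure $\mathtt{Search}(x,L)$ returns an estimated curve $\widehat V^L(x)$. At depth $H$ it returns the exact curve. Otherwise it proceeds as follows.

1. For each action $a$ and each $l=0,\dots,L$, draw $2^{L-l}$ children $x_{l,i}$ of $(x,a)$.
2. At each child, run $\mathtt{Search}$ at levels $l$ and $l-1$ with fresh samples, with the convention $\widehat V^{-1}=0$.
3. Compute

$$
\widehat Q^L_j(x,a)=\sum_{l=0}^L2^{l-L}\sum_{i=1}^{2^{L-l}}\Big(\widehat V_j^l(x_{l,i})-\widehat V_j^{l-1}(x_{l,i})\Big), \tag{2}
$$

$$
\widehat V^L_j(x)=\min_a\ \max_{0\le i\le j}\widehat Q^L_i(x,a). \tag{3}
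$$

The inner maximum keeps a high-variance action from looking better than its truncated, less noisy versions. The sampling does not depend on $u$, so one tree serves all disutilities.

### 4.4 Root Recommendation

Let $L\ge0$ be the least integer such that

$$
\alpha:=\big(11(L+1)(I+K)\big)^H2^{-L}\le\frac{\eta^2}{18KH^2(I+10)\sigma^2}. \tag{4}
$$

CUBS makes $\lceil4\log((|\mathcal F|+1)/\delta)\rceil$ independent runs of $\mathtt{Search}(x_0,L)$. For each $f$, let $\widehat\rho_f$ be $c_f$ plus a median of the resulting estimates of $V^f_I(x_0)$. CUBS selects $\widehat f\in\arg\min_f\widehat\rho_f$ and returns $\widehat R=\widehat\rho_{\widehat f}$.

Its policy keeps $u_{\widehat f}$ fixed for the episode. At each visited node $x$, it runs one fresh $\mathtt{Search}(x,L)$ and plays an action minimizing $\widehat Q_I^L(x,a)$.

## 5 Theoretical Analysis

**Theorem 5.1 (Product formula).** *There are absolute constants $c,C>0$, and constants $C_{H,K}$ for $H,K\ge2$, such that for every concave distortion $g$ and every $0<\varepsilon\le10^{-3}$,*

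$$
c\,k_g(500\varepsilon)\,\frac{\sigma_g(500\varepsilon)^2}{\varepsilon^2}\;\le\;N_g(\varepsilon)\;\le\;C_{H,K}\,k_g(\varepsilon/8)\,\frac{\sigma_g(\varepsilon/8)^2}{\varepsilon^2}\,\log^{3H+2}\frac{\sigma_g(\varepsilon/8)}{\varepsilon},
$$

*whereas*

$$
c\,\frac{\sigma_g(500\varepsilon)^2}{\varepsilon^2}\;\le\;E_g(\varepsilon)\;\le\;C\,\frac{\sigma_g(\varepsilon/8)^2}{\varepsilon^2}.
$$

The bounds on $E_g$ are elementary and serve to identify the second factor. The bounds on $N_g$ take three steps: (i) an error bound that passes through both kinds of tree node; (ii) control of that bound at the root; (iii) a family of hard instances. Appendix B collects preliminaries, Appendix C proves (i) and (ii), and Appendix D proves (iii).

### 5.1 A Variance Proxy for Value Curves

An analysis based on the range of $u_f$ would pay $\tau^{-2}$ for CVaR, where the correct factor is $\tau^{-1}$. It would also give wrong exponents for unbounded spectra. We need a second moment that does not charge for poor actions with high variance. For a curve $0=q_0\le\dots\le q_I$ and $v\ge0$, define

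$$
M(q;v)=\sum_{i=0}^{I-1}2^i(v-q_i)_+ .
$$

Put $M_j(x)=M(V(x);V_j(x))$ and $M_j(x,a)=M(Q(x,a);Q_j(x,a))$.

**Proposition 5.2 (Error of one tree).** *For any $I\ge1$ and $L\ge0$, let $\alpha=(11(L+1)(I+K))^H2^{-L}$. Then $\mathtt{Search}(x,L)$ makes at most $(2K(L+1))^H2^L$ calls, and for every $u,j,a$,*

$$
\mathbb E\big(\widehat V_j^L(x)-V_j(x)\big)^2\le\alpha M_j(x),\qquad
\mathbb E\big(\widehat Q_j^L(x,a)-Q_j(x,a)\big)^2\le\alpha M_j(x,a).
$$

### 5.2 From Value Curves to Static Risk

Truncation cannot push $c_f+V^f_j(x_0)$ far below $R^\star$. This bounds the proxy at the root by $O(I\sigma^2)$ at every value that can compete with the optimum.

**Theorem 5.3 (Guarantee for CUBS).** *With probability at least $1-\delta$, CUBS returns $\widehat R$ with $|\widehat R-R^\star|\le\varepsilon$ and a policy with risk at most $R^\star+\varepsilon$. Planning and executing one episode take at most*

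$$
C_{H,K}\big(k+\log(1/\delta)\big)\frac{\sigma^2}{\varepsilon^2}\log^{3H+2}\frac\sigma\varepsilon
$$

*calls, all at the root or at previously generated states.*

### 5.3 A Matching Lower Bound

**Theorem 5.4.** *Let $g$ be concave and $\varepsilon\le10^{-3}$. Estimating $R^\star$ within $\varepsilon$ with probability $3/4$ requires at least*

$$
c\,k_g(500\varepsilon)\,\sigma_g(250\varepsilon)^2/\varepsilon^2
$$

*calls. So does finding an $\varepsilon$-optimal root action with probability $3/4$. This holds for $H=K=2$ and $O(k_g(500\varepsilon))$ states, even if every state may be queried.*

Each interval on which $g$ bends can couple the actions of two sibling states, as in the introductory example. With $k$ intervals we encode $\Omega(k)$ parity equations. A planner must gather information on a constant fraction of their right-hand sides, and reading one costs $\Omega(\sigma^2/\varepsilon^2)$ calls. Dummy steps and duplicate actions extend the bound to larger $H$ and $K$.

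*Remark 5.5 (Policies).* Since $R_g$ is concave in the law of $Y$, Markov's inequality shows that an $\varepsilon$-optimal policy starts with a $10\varepsilon$-optimal action with probability at least $0.9$. The lower bound at accuracy $10\varepsilon$ therefore applies to planners that produce and run an $\varepsilon$-optimal policy with probability $0.9$.

### 5.4 General Distributional Objectives

Let $\Psi$ be a functional of the law of $Y$, to be minimized. Call it *risk-averse* if $\Psi(Y)\le\Psi(Y')$ whenever $\mathbb E(Y-t)_+\le\mathbb E(Y'-t)_+$ for all $t\in[0,1]$. This is monotonicity under second-order stochastic dominance of returns.

**Theorem 5.6.** *Fix $H,K\ge2$. With probability $3/4$, one set of $\widetilde O(\varepsilon^{-3})$ calls yields $\varepsilon$-accurate estimates of $\inf_\pi\Psi(Y)$ for all $\Psi$ that are 1-Lipschitz in $W_1$. For the risk-averse ones, $\widetilde O(\varepsilon^{-5/2})$ calls suffice. In each class, some single fixed objective already requires that many calls, up to logarithms.*

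In particular, no design of distributional V-nodes can serve all Lipschitz objectives with a worst-case root error exponent better than $1/3$. The proof is in Appendix E.

### 5.5 Memory and Computation

A stored tree takes memory proportional to its number of calls. The disutilities can be processed one at a time, with $O(I)$ operations per node for each. The running time is polynomial in $1/\varepsilon$ for a fixed finite CVaR mixture. In general it carries the factor $|\mathcal F|=\exp(O(k\log(1/\varepsilon)))$.

## 6 Examples

Lemma B.2 gives $k_g(\varepsilon)=\widetilde\Theta(\varepsilon^{-1/2})$ for each curved distortion below. If $g'\in L^2$, then $\sigma_g\le\|g'\|_2$ by Cauchy–Schwarz. Direct maximization gives $\sigma_{g_\tau}(\varepsilon)=(1-\varepsilon)/\sqrt\tau$, and $\sigma_g(\varepsilon)\asymp\varepsilon^{1-1/(2\beta)}$ for $g(p)=p^\beta$ with $\beta\le1/2$. Theorem 5.1 then yields the following rates, tight up to logarithms. Here $\lambda>0$ and $\beta\in(0,1)$ are fixed, and $\Phi$ is the standard normal distribution function.

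| Measure | $g(p)$ | Evaluation | Planning |
|---|---|---|---|
| CVaR | $\min(p/\tau,1)$ | $\tau^{-1}\varepsilon^{-2}$ | $\tau^{-1}\varepsilon^{-2}$ |
| Fixed finite CVaR mixture | piecewise linear | $\varepsilon^{-2}$ | $\varepsilon^{-2}$ |
| Gini | $2p-p^2$ | $\varepsilon^{-2}$ | $\varepsilon^{-5/2}$ |
| Exponential spectrum | $(1-e^{-\lambda p})/(1-e^{-\lambda})$ | $\varepsilon^{-2}$ | $\varepsilon^{-5/2}$ |
| Wang | $\Phi(\Phi^{-1}(p)+\lambda)$ | $\varepsilon^{-2}$ | $\varepsilon^{-5/2}$ |
| Proportional hazard | $p^\beta$ | $\varepsilon^{-\max(2,1/\beta)}$ | $\varepsilon^{-1/2-\max(2,1/\beta)}$ |

## 7 Discussion

Static CVaR can be planned for at nearly the Monte-Carlo rate in any state space. Replacing its sharp cutoff by a smooth spectrum makes planning polynomially harder, even when evaluation stays equally easy. The extra cost appears as soon as one decision follows one random transition. The level count also quantifies a practical trade-off. Approximating a spectrum by $k$ CVaR levels reduces the cost to about $k$ policy evaluations, and no other method does substantially better at a comparable accuracy.

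---

# Appendix

## A Notations

We write $a\wedge b=\min(a,b)$, $a_+=\max(a,0)$ and $S(t)=\mathbb P(Y>t)$. For an interval $J=[p,p']$, the *increment* and the *gap* of $g$ are

$$
D_J=g(p')-g(p),\qquad \Gamma_J=g\Big(\frac{p+p'}2\Big)-\frac{g(p)+g(p')}2 .
$$

Monotonicity gives $D_J\ge2\Gamma_J$. Intervals are called disjoint when their interiors are disjoint. For discrete laws, set $\mathcal T(P,P')=\sum_o(P(o)-P'(o))^2/(P(o)+P'(o))$, with $0/0=0$.

## B Spectral Risk Preliminaries

In this appendix $g$ is concave, and the notation is that of Section 4.

### B.1 The Disutility Representation

**Lemma B.1.** *For every $Y\in[0,1]$, $f\in\mathcal F$ and $T>0$:*

1. $R_g(Y)\le c_f+\mathbb Eu_f(Y)$;
2. $R_g(Y)\le c_f+\mathbb E[u_f(Y)\wedge T]+\eta+\sigma^2/(4T)$;
3. $\min_{f'\in\mathcal F}\{c_{f'}+\mathbb Eu_{f'}(Y)\}\le R_g(Y)+5\eta$.

*Proof.* The function $g^*$ is nonnegative and nonincreasing. Since $g(p)\le\eta+\sigma\sqrt p$,

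$$
g^*(T)\le\eta+\frac{\sigma^2}{4T},\qquad g^*(z\wedge T)\le g^*(z)+g^*(T). \tag{5}
$$

Also $\mathbb Eu_f(Y)=\int_0^1f(t)S(t)\,dt$. Integrating $g(S)\le g^*(f)+fS$ proves (1) for every bounded $f\ge0$. Applying this to $f\wedge T$, and using (5) and $u_{f\wedge T}\le u_f\wedge T$, proves (2).

For (3), write the approximating mixture as $\min_i(b_i+z_ip)$. Then $g^*(z_i)\le b_i+\eta$ and $g^*(T_I)\le2\eta$. By (5),

$$
\min_{z\in\Lambda}\{g^*(z)+zp\}\le g(p)+4\eta\qquad\text{for all }p\in[0,1].
$$

On the cell with left endpoint $t$, let $f'$ be the smallest minimizer for $p=S(t)$. Minimizers $z,z'$ for $p,p'$ satisfy $(z-z')(p-p')\le0$, so $f'$ is nondecreasing. As $S$ is nonincreasing, $c_{f'}+\int f'S$ is at most $4\eta$ plus the left Riemann sum of $g\circ S$. That sum is at most $R_g(Y)+\eta$. ∎

### B.2 The Level Count

Interpolate $g$ linearly at $0=t_0<\dots<t_n=1$, with slopes $z_1\ge\dots\ge z_n$, and put $z_{n+1}=0$. The interpolant equals $\sum_it_i(z_i-z_{i+1})g_{t_i}$, a convex combination of $n$ CVaR distortions. So $k_g(\varepsilon)\le n$ whenever the interpolation error is at most $\varepsilon$.

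**Lemma B.2.** *For $\varepsilon\le1/2$, $k_g(\varepsilon)=O\big(\varepsilon^{-1/2}\log(\sigma_g(\varepsilon/2)/\varepsilon)\big)$. If $g''\le-\kappa<0$ on an interval of length $w$, then $k_g(\varepsilon)+1\ge\frac w4\sqrt{\kappa/\varepsilon}$.*

*Proof.* We have $g(p)\le\varepsilon$ for $p\le\varepsilon^2/(4\sigma_g(\varepsilon/2)^2)$, so one chord suffices there. Cover the rest by dyadic blocks $[t,2t]$. On such a block the slopes lie in $[0,1/t]$. Cut the block into at most $2\lceil\varepsilon^{-1/2}\rceil$ pieces, each with length at most $t\sqrt\varepsilon$ and slope variation at most $\sqrt\varepsilon/t$. Each chord then errs by at most $\varepsilon$.

Conversely, a mixture of $k$ levels is affine on some subinterval of length $w/(k+1)$ of the given interval. The gap of $g$ there is at least $\kappa w^2/(8(k+1)^2)$. It is at most $2\varepsilon$ if the mixture is within $\varepsilon$ of $g$. ∎

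### B.3 The Upper Bound on $E_g$

The function $\tilde g(p)=g(p)\wedge\sigma\sqrt p$ is concave, nondecreasing and within $\eta$ of $g$. Its slope at $p$ is at most $\tilde g(p)/p\le\sigma/\sqrt p$. Hence $|\tilde g(p)-\tilde g(q)|\le2\sigma|\sqrt p-\sqrt q|$.

The empirical survival function $\widehat S$ of $n$ samples satisfies $\mathbb E|\widehat S(t)^{1/2}-S(t)^{1/2}|\le n^{-1/2}$, because its variance is at most $S(t)/n$. By Markov's inequality, $\int\tilde g(\widehat S)$ is within $\eta+8\sigma/\sqrt n$ of $R_g(Y)$ with probability at least $3/4$. So $E_g(\varepsilon)=O(\sigma^2/\varepsilon^2)$.

## C Convergence Proofs

### C.1 The Running Maximum

**Lemma C.1.** *Let $0=q_0\le\dots\le q_I$. Suppose $\widehat q_0=0$ and $\mathbb E(\widehat q_i-q_i)^2\le\kappa M(q;q_i)$ for all $i$. Put $\bar q_j=\max_{i\le j}\widehat q_i$. Then*

$$
\mathbb E(\bar q_j-q_j)_+^2\le I\kappa M(q;q_j),\qquad 
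\mathbb E(v-\bar q_j)_+^2\le\kappa M(q;v)\quad\text{for all }v\in[0,q_j].
$$

*Proof.* We have $(\bar q_j-q_j)_+^2\le\sum_{i=1}^j(\widehat q_i-q_i)^2$, and $M(q;\cdot)$ is nondecreasing. This gives the first bound.

The second is trivial for $v=0$. Otherwise choose $i\le j$ with $q_{i-1}<v\le q_i$, and write $v=(1-\lambda)q_{i-1}+\lambda q_i$. Since $\bar q_j\ge(1-\lambda)\widehat q_{i-1}+\lambda\widehat q_i$, convexity of the square gives

$$
\mathbb E(v-\bar q_j)_+^2\le\kappa\big[(1-\lambda)M(q;q_{i-1})+\lambda M(q;q_i)\big].
$$

The bracket equals $M(q;v)$, because $M(q;\cdot)$ is affine on $[q_{i-1},q_i]$. ∎

### C.2 Proof of Proposition 5.2

**Two properties of the proxy.** The expression $M_j(x)=\sum_{i<j}2^i(V_j(x)-V_i(x))$ is linear in the curve. Therefore

$$
M_j(x,a)=\mathbb E[M_j(x')\mid x,a]. \tag{6}
$$

Moreover,

$$
V_j(x)^2\le4M_j(x). \tag{7}
$$

To see this, put $v=V_j(x)$. If $0<v\le2$, the term $i=0$ gives $M_j(x)\ge v\ge v^2/2$. If $v>2$, choose $i\ge1$ with $2^i<v\le2^{i+1}$. Then $i<j$ and $V_i(x)\le2^{i-1}<v/2$, so term $i$ is at least $v^2/4$.

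**Induction hypothesis.** Let $A_h=(11(L+1)(I+K))^{H-h}$. We claim that at depth $h$, for every $0\le l\le L$,

$$
\mathbb E\big(\widehat V_j^l(x)-V_j(x)\big)^2\le A_h2^{-l}M_j(x).
$$

The error vanishes at depth $H$. Assume the claim at depth $h+1$. Fix a node $x$ at depth $h$ and a level $L'\le L$, and write $A=A_{h+1}\ge1$.

**I: Q-edges.** Write $\bar M=M_j(x,a)$. The mean of (2) telescopes to $\mathbb E\widehat V_j^{L'}(x')$. By Jensen's inequality and (6), the squared bias is at most $A2^{-L'}\bar M$.

The summands of (2) are independent. By (7), a summand with $l=0$ has second moment at most $(2A+8)\bar M$. A summand with $l\ge1$ has second moment at most $2A(2^{-l}+2^{1-l})\bar M=6A2^{-l}\bar M$. Block $l$ averages $2^{L'-l}$ summands. Hence

$$
\mathbb E\big(\widehat Q_j^{L'}(x,a)-Q_j(x,a)\big)^2\le(11+6L')A2^{-L'}\bar M\le\kappa M_j(x,a),
$$

where $\kappa=11(L+1)A2^{-L'}$.

**II: V-nodes.** Let $v=V_j(x)$, let $a^\star$ attain this minimum, and put $\bar q(a)=\max_{i\le j}\widehat Q_i^{L'}(x,a)$. By (3),

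$$
\big(\widehat V_j^{L'}(x)-v\big)^2\le(\bar q(a^\star)-v)_+^2+\sum_a(v-\bar q(a))_+^2 .
$$

For every action, $Q(x,a)\ge V(x)$ coordinatewise. Thus $v\le Q_j(x,a)$ and $M(Q(x,a);v)\le M_j(x)$. Lemma C.1 bounds the expectation of the right side by $(I+K)\kappa M_j(x)=A_h2^{-L'}M_j(x)$. This completes the induction, and both error bounds follow.

**III: Cost.** Suppose a level-$l$ search at depth $h+1$ makes at most $B2^l-1$ calls, for all $l\le L$. At depth $H$ this holds with $B=1$. A child in block $l$ then costs at most $\frac32B2^l$ calls, including the call that creates it. A level-$L'$ search at depth $h$ therefore makes at most

$$
\tfrac32K(L+1)B2^{L'}\le2K(L+1)B2^{L'}-1
$$

calls, using $K\ge2$. Iterating gives the stated cost. ∎

### C.3 Proof of Theorem 5.3

Put $\rho_f=c_f+V_I^f(x_0)$, and let $f^\star$ minimize it. Parts (1) and (3) of Lemma B.1 give $R^\star\le\rho_{f^\star}\le R^\star+5\eta$.

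**I: The proxy at the root.** We claim that for every $f$ and $v\ge0$,

$$
c_f+v\le R^\star+8\eta\quad\Longrightarrow\quad M(V^f(x_0);v)\le(I+9)\sigma^2. \tag{8}
$$

Take the infimum over policies in Lemma B.1(2) with $T=T_j$. For $j\ge1$, this gives

$$
v-V_j^f(x_0)\le9\eta+\sigma^22^{-j-1}.
$$

Also $v\le1+8\eta$. Summing, the proxy is at most $1+9\eta2^I+(I-1)\sigma^2/2$. Now (8) follows from (1) and $1\le2\sigma^2$.

**II: The value.** Put $v_f=\min\{\rho_f,R^\star+8\eta\}-c_f$. The estimated root curve is nonnegative and nondecreasing, so it equals its own running maximum. Proposition 5.2, Lemma C.1, (8) and (4) show that a single run satisfies

$$
\mathbb P\big(\widehat V_I^f(x_0)<v_f-\eta\big)\le\frac{\alpha(I+9)\sigma^2}{\eta^2}\le\frac18 .
$$

If $v_f<0$, the event is empty. Applying (8) to $f^\star$ with $v=V_I^{f^\star}(x_0)$ gives in the same way

$$
\mathbb P\big(\widehat V_I^{f^\star}(x_0)>V_I^{f^\star}(x_0)+\eta\big)\le\frac18 .
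$$

By Hoeffding's inequality, a median of $m$ runs violates any given one of these bounds with probability at most $e^{-m/4}$. So with probability at least $1-\delta$,

$$
\widehat\rho_f\ge\min\{\rho_f,R^\star+8\eta\}-\eta\quad\text{for all }f,\qquad \widehat\rho_{f^\star}\le R^\star+6\eta .
$$

On this event, $R^\star-\eta\le\widehat R\le R^\star+6\eta$ and $\rho_{\widehat f}\le R^\star+7\eta$.

**III: The policy.** Fix such an $\widehat f$, and let $\Delta(x,a)=Q_I(x,a)-V_I(x)$. Since $Q_i(x,a)\ge V_i(x)$,

$$
M_I(x,a)\le M_I(x)+2^I\Delta(x,a). \tag{9}
$$

An action with $\Delta=\Delta(x,a)>0$ is played only if its estimation error differs from that of an optimal action by at least $\Delta$. By Proposition 5.2 and (9), this has probability at most $2\alpha(2M_I(x)+2^I\Delta)/\Delta^2$.

Along the executed trajectory, put $d_h=\mathbb E\Delta(x_h,a_h)$ and $\bar M_h=\mathbb EM_I(x_h)$. Treating the actions with $\Delta\le\eta/(2H)$ separately gives

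$$
d_h\le\frac\eta{2H}+K\alpha\Big(\frac{8H\bar M_h}\eta+2^{I+1}\Big).
$$

By (6) and (9), $\bar M_{h+1}\le\bar M_h+2^Id_h$. By (8), $\bar M_0\le(I+9)\sigma^2$. Whenever $\bar M_h\le(I+10)\sigma^2$, conditions (1) and (4) give

$$
d_h\le\frac\eta{2H}+\frac{9KH(I+10)\alpha\sigma^2}\eta\le\frac\eta H,\qquad \bar M_{h+1}\le\bar M_h+\frac{\sigma^2}H .
$$

By induction, $d_h\le\eta/H$ for all $h<H$. Telescoping gives $\mathbb Eu_{\widehat f}(Y)=V_I(x_0)+\sum_hd_h$. Lemma B.1(1) now yields $R_g(Y)\le\rho_{\widehat f}+\eta\le R^\star+\varepsilon$.

**IV: Cost.** Let $\lambda=\log(\sigma/\varepsilon)$. For fixed $H$ and $K$, both $I$ and $L$ are $O(\lambda)$. Minimality of $L$ gives $2^L=O(\lambda^{2H+1}\sigma^2/\varepsilon^2)$. One search thus costs $O(\lambda^{3H+1}\sigma^2/\varepsilon^2)$ calls. There are $O(k\lambda+\log(1/\delta))+H$ searches. ∎

## D Lower Bound Proofs

A *$(\Delta,\chi)$-window* of a distortion $g$ is an interval $W=[w,w']$ on which $g$ is concave, together with points $p_0<p_1$ in $W$ such that

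$$
g(p_1)-g(p_0)\ge\Delta,\qquad (p_1-p_0)^2\le\chi\min\{p_1-w,\;w'-p_0\}. \tag{10}
$$

### D.1 Embedding a Parity System

**Proposition D.1.** *Let $g$ be any distortion with a $(\Delta,\chi)$-window $W$. Suppose there are $d\ge4800$ further intervals, disjoint from each other and from $W$, on each of which $g$ is concave with gap at least $\Delta$. If $\varepsilon\le\Delta/250$, then both tasks of Theorem 5.4 require more than $10^{-18}\lfloor d/480\rfloor/\chi$ calls, on MDPs with $H=K=2$ and $O(d)$ states.*

*Proof.* Put $n=\lfloor d/480\rfloor\ge10$ and $m=8n$. Keep only the $30m\le d/2$ shortest intervals. Their total length is at most $1/2$.

**I: A sparse system.** We need index triples $(i_e,j_e,l_e)\in[n]^3$ for $e\in[m]$. Call $A\subseteq[m]$ *even* if every index occurs an even number of times among its triples. Choose all indices independently and uniformly.

A given set of size $t$ is even only if its $3t$ indices can be matched in equal pairs. This has probability at most $(3t/n)^{3t/2}$. Moreover,

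$$
\sum_{1\le t\le10^{-6}n}\binom{8n}{t}\Big(\frac{3t}n\Big)^{3t/2}\le\sum_{1\le t\le10^{-6}n}\big(114\sqrt{t/n}\big)^t<1 .
$$

We may therefore fix triples for which every nonempty even set has more than $10^{-6}n$ elements.

Call $\theta\in\{\pm1\}^m$ *satisfiable* if some $\xi\in\{\pm1\}^n$ solves all the equations $\xi_{i_e}\xi_{j_e}\xi_{l_e}=\theta_e$. Call it *far* if every $\xi$ violates at least $m/4$ of them. By Hoeffding's inequality, a uniform $\theta$ fails to be far with probability at most $2^n\exp(-m/8)<0.05$.

**II: States and pairs.** The depth-one states are $X_1,\dots,X_n$ and $Z_e,C_e$ for $e\in[m]$. Each has actions $\pm1$. An *assignment* chooses an action at every state, and we use a state's name for its action. Equation $e$ has the six literals

$$
X_{i_e},\quad X_{j_e},\quad X_{l_e},\quad -Z_e,\quad -C_e,\quad -C_e .
$$

Let $s_e$ be their sum, which is even. This is the usual binary-adder gadget. If $s_e=0$, then $Z_e=X_{i_e}X_{j_e}X_{l_e}$. Conversely, that value of $Z_e$ gives $s_e=0$ when $C_e$ is the majority of the three $X$'s. Expanding $s_e^2$ shows that exactly $6+s_e^2/4$ of the 15 pairs of literals agree.

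Give each of the $15m$ pairs two of the retained intervals, $J$ and $J'$. Choose positive weights with

$$
b_JD_J=b_{J'}D_{J'},\qquad b_J\Gamma_J+b_{J'}\Gamma_{J'}=\frac\Delta{30m}. \tag{11}
$$

Since both gaps are at least $\Delta$, we have $b_J+b_{J'}\le1/(30m)$. Put $b_W=1/2$, and let $\mathcal J$ consist of $W$ and the retained intervals. Then $\sum_{J\in\mathcal J}b_J\le1$.

**III: The MDP.** We partition $[0,1]$ into sets $O_s$ owned by the states.

- For a pair of literals $(\lambda,\lambda')$ with intervals $J,J'$, the state of $\lambda$ owns both left halves. The state of $\lambda'$ owns both right halves.
- Each $Z_e$ also owns a $1/m$ share of $W$, and a $1/m$ share of the set not covered by $\mathcal J$.

Thus $|O_{Z_e}|\ge1/(2m)$. States that own nothing are discarded.

Both root actions give reward zero and move to $s$ with probability $|O_s|$. At $s$, the simulator draws $U$ uniformly from $O_s$ and sets a bit $B$ as follows.

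- On the left half of $J$, $B=\mathbf 1\{\lambda=1\}$. On the right half of $J$, $B=\mathbf 1\{\lambda'=-1\}$. On $J'$, both rules are complemented.
- On $W$, at state $Z_e$, the bit is random. Its mean is $(p_0-w)/|W|$ if the action equals $\theta_e$, and $(p_1-w)/|W|$ otherwise.
- Elsewhere $B=0$.

Every rule uses only the action at $s$. The episode ends with reward $1-Y$, where

$$
Y=\sum_{J\in\mathcal J}b_J\big(\mathbf 1\{U<\min J\}+B\,\mathbf 1\{U\in J\}\big)\in[0,1].
$$

The planner may know everything except $\theta$.

**IV: The optimal risk.** Under every policy, $U$ is uniform on $[0,1]$. Let $t_J$ be the total weight of the intervals to the right of $J$. For $t\in(t_J,t_J+b_J)$, we have $Y>t$ exactly when $U<\min J$, or when $U\in J$ and $B=1$. Therefore

$$
R_g(Y)=\sum_{J\in\mathcal J}b_J\,g\big(\min J+\mathbb P(U\in J,\,B=1)\big). \tag{12}
$$

Each argument of $g$ lies in $J$, where $g$ is concave. Any policy induces the same law of $(U,B)$ as a mixture of assignments. So (12) is minimized by an assignment.

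Fix an assignment and a pair, and put $y=(\lambda-\lambda')/2\in\{-1,0,1\}$. The argument of $g$ for $J$ is its midpoint plus $y|J|/2$. The value of $g$ there is the average of its endpoint values plus $yD_J/2+\Gamma_J\mathbf 1\{y=0\}$. The same holds for $J'$ with $-y$ in place of $y$. By (11), the linear terms cancel. The pair contributes a constant plus $\frac\Delta{30m}\mathbf 1\{\lambda=\lambda'\}$.

Let $z$ be the fraction of equations with $Z_e\ne\theta_e$. The argument of $g$ for $W$ is $p_0+z(p_1-p_0)$. By concavity and (10), the value there is at least $g(p_0)+z\Delta$. Hence there is a constant $R_0$, independent of $\theta$, such that

$$
R_g(Y)\ge R_0+\frac\Delta{30m}\sum_e\frac{s_e^2}4+\frac{z\Delta}2,
$$

with equality when $z=0$.

If $\theta$ is satisfiable, both extra terms can be made zero. If the $X$'s violate equation $e$, then $|s_e|\ge2$ or $Z_e\ne\theta_e$, and either costs at least $\Delta/(30m)$. Thus

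$$
R^\star=R_0\ \text{ if }\theta\text{ is satisfiable},\qquad R^\star\ge R_0+\frac\Delta{120}\ \text{ if }\theta\text{ is far}.
$$

An $\varepsilon$-accurate estimate separates these cases. For the root-action task, let the second root action lead instead to the deterministic loss $R_0+\Delta/240$. An $\varepsilon$-optimal root action then separates them too.

Let $\mathbb P_0$ be the law of the planner's transcript, including its random seed, when $\theta$ is uniform. Let $\mathbb P_1$ be that law when $\theta$ is generated by a uniform $\xi$. A successful planner must have

$$
\mathrm{TV}(\mathbb P_0,\mathbb P_1)\ge\tfrac34-\tfrac14-0.05=0.45. \tag{13}
$$

**V: Information per call.** The endpoints of the intervals in $\mathcal J$ cut $[0,1]$ into finitely many cells. We let each call reveal the cell of $U$ and the bit $B$, which together determine the reward.

Only calls at $Z_e$ depend on $\theta_e$. For a fixed action there, let $P_\pm$ be the outcome laws when $\theta_e=\pm1$. They differ only at the outcomes $(W,0)$ and $(W,1)$. By (10),

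$$
\mathcal T(P_+,P_-)=\frac{(p_1-p_0)^2}{m|O_{Z_e}|}\Big(\frac1{p_0+p_1-2w}+\frac1{2w'-p_0-p_1}\Big)\le4\chi .
$$

The likelihood of a transcript factorizes over $e$, even for an adaptive planner. Under the uniform prior, the posterior of $\theta$ is therefore a product measure. Its coordinate means $\mu_e$ are martingales starting at zero.

Put $q=(1+\mu_e)/2$. A call at $Z_e$ changes only $\mu_e$, and the conditional variance of the change is

$$
4q^2(1-q)^2\sum_o\frac{(P_+(o)-P_-(o))^2}{qP_+(o)+(1-q)P_-(o)}\le4q(1-q)\,\mathcal T(P_+,P_-)\le4\chi .
$$

After at most $N$ calls, it follows that $\mathbb E_0\sum_e\mu_e^2\le4\chi N$.

Suppose $N\le10^{-18}n/\chi$. By Markov's inequality and Cauchy–Schwarz, with $\mathbb P_0$-probability at least $0.9$,

$$
\sum_e|\mu_e|\le\sqrt{320}\cdot10^{-9}\,n. \tag{14}
$$

**VI: Indistinguishability.** By Bayes' rule, the likelihood ratio of the transcript under a fixed $\theta$, relative to $\mathbb P_0$, is $\prod_e(1+\mu_e\theta_e)$. Expanding and averaging over $\xi$ gives

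$$
\frac{d\mathbb P_1}{d\mathbb P_0}=\sum_{A\text{ even}}\ \prod_{e\in A}\mu_e .
$$

On the event (14), Step I and the bound $t!\ge(t/2.72)^t$ give

$$
\Big|\frac{d\mathbb P_1}{d\mathbb P_0}-1\Big|\le\sum_{t>10^{-6}n}\frac{(\sum_e|\mu_e|)^t}{t!}\le\sum_{t\ge1}20^{-t}<0.1 .
$$

Therefore $\mathrm{TV}(\mathbb P_0,\mathbb P_1)=\mathbb E_0(1-d\mathbb P_1/d\mathbb P_0)_+\le0.2$, contradicting (13). ∎

### D.2 Finding the Intervals

**Lemma D.2.** *Let $g$ be concave, $0<\Delta\le1/4$ and $\sigma=\sigma_g(\Delta)$. There are a $(\Delta,64\Delta^2/\sigma^2)$-window and at least $(k_g(2\Delta)-2)/2$ intervals with gap at least $\Delta$, all mutually disjoint.*

*Proof.* Starting from zero, repeatedly take the longest next interval on which $g$ exceeds its chord by at most $2\Delta$. On every piece that ends before 1, the maximal excess equals $2\Delta$ by continuity. The excess is concave and vanishes at both ends, so the gap of such a piece is at least $\Delta$. Its increment is then at least $2\Delta$, and the process terminates. By Section B.2, it produces at least $k_g(2\Delta)$ pieces. Discard the last one.

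Let $\tau$ attain the maximum defining $\sigma$. For $p<\tau$,

$$
g(\tau)-g(p)\ge\sigma(\sqrt\tau-\sqrt p)\ge\frac{\sigma}{2\sqrt\tau}(\tau-p).
$$

By concavity, every chord within $[0,\tau]$ has slope at least $\sigma/(2\sqrt\tau)$.

*Case $\sigma\sqrt\tau\ge8\Delta$.* At most one piece straddles $\tau/2$. Keep the pieces on whichever side of $\tau/2$ contains more of them. Let $W$ be the interval $[0,\tau/2]$ or $[\tau/2,\tau]$ on the other side. Take $p_0$ to be its midpoint and $p_1=p_0+2\Delta\sqrt\tau/\sigma\le p_0+\tau/4$. Then (10) holds with $\chi=16\Delta^2/\sigma^2$.

*Case $\sigma\sqrt\tau<8\Delta$.* Choose $p_1\le\tau$ with $g(p_1)=\Delta$, and set $p_0=0$ and $W=[0,p_1]$. Then (10) holds with $\chi=p_1\le64\Delta^2/\sigma^2$. No piece fits inside $W$, since each has increment at least $2\Delta$. At most one piece overlaps $W$, and we discard it. ∎

### D.3 Proof of Theorems 5.4 and 5.1

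Apply Lemma D.2 with $\Delta=250\varepsilon$, and put $\chi=64\Delta^2/\sigma_g(\Delta)^2$. If $k_g(2\Delta)\ge9602$, Proposition D.1 with $d=\lceil(k_g(2\Delta)-2)/2\rceil$ proves Theorem 5.4.

Otherwise a bound of order $1/\chi$ suffices. Let the loss be Bernoulli with mean $p_0$ or $p_1$, so that the risk is $g(p_0)$ or $g(p_1)$. For the root-action task, add an action with deterministic loss $(g(p_0)+g(p_1))/2$. By (10), the two Bernoulli laws $P,P'$ satisfy

$$
\sum_o\big(\sqrt{P(o)}-\sqrt{P'(o)}\big)^2\le\mathcal T(P,P')\le2\chi .
$$

Their $N$-fold products are therefore within $\sqrt{2\chi N}$ in total variation. Success requires distance at least $1/2$, so $N\ge1/(8\chi)$. This completes the proof of Theorem 5.4.

The same two laws give $E_g(\varepsilon)\ge1/(8\chi)$ in all cases. Together with Theorem 5.3, Section B.3 and the monotonicity of $\sigma_g$, this proves Theorem 5.1. ∎

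## E Proof of Theorem 5.6

**Upper bounds.** Let $\mathcal U$ be the class of 1-Lipschitz maps $[0,1]\to[0,1]$. In the risk-averse case, keep only the nondecreasing convex ones. Both classes are convex and uniformly compact. They have uniform $\eta$-nets with log-cardinality $O(\eta^{-1})$ [22] and $O(\eta^{-1/2})$ [23], respectively.

Take $\eta=\varepsilon/5$ and $I=1$, so that $M_1(x_0)\le1$. Let $L$ be least with $\alpha\le\eta^2/8$, and write $V^u=\inf_\pi\mathbb Eu(Y)$. By Proposition 5.2, medians over $O(\log|\text{net}|)$ searches satisfy $|\widehat V^u-V^u|\le\eta$ throughout the net with probability $3/4$. This uses the stated number of calls.

Let $\mathcal Z$ be the set of achievable laws, and define

$$
\widehat{\mathcal Z}=\{P\text{ on }[0,1]:\ \mathbb E_Pu\ge\widehat V^u-\eta\text{ for all }u\text{ in the net}\}.
$$

For each objective, report $\inf_{\widehat{\mathcal Z}}\Psi$. On the good event $\mathcal Z\subseteq\widehat{\mathcal Z}$, so the report is at most the optimum.

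Conversely, each $P\in\widehat{\mathcal Z}$ satisfies $\mathbb E_Pu\ge V^u-4\eta$ for all $u\in\mathcal U$. The map $(P',u)\mapsto\mathbb E_{P'}u-\mathbb E_Pu$ is affine in each variable and continuous in $u$. Since $\mathcal Z$ is convex and $\mathcal U$ is compact and convex, the minimax theorem [24] exchanges $\inf_{P'\in\mathcal Z}$ and $\max_{u\in\mathcal U}$. So some $P'\in\mathcal Z$ satisfies

$$
\mathbb E_{P'}u\le\mathbb E_Pu+5\eta\qquad\text{for all }u\in\mathcal U. \tag{15}
$$

For the full class, (15) says that $W_1(P,P')\le\varepsilon$. Hence $\Psi(P')\le\Psi(P)+\varepsilon$.

For the convex class, let $Y\sim P$ and $Y'\sim P'$. Let $t_0\ge0$ be least with $\mathbb E(Y'-t_0)_+\le\varepsilon$, and put $Y''=Y'\wedge t_0$. For $0\le t<t_0$, (15) gives

$$
\mathbb E(Y''-t)_+=\mathbb E(Y'-t)_+-\varepsilon\le\mathbb E(Y-t)_+ .
$$

For $t\ge t_0$, the left side vanishes. Thus $\Psi(Y')\le\Psi(Y'')+\varepsilon\le\Psi(Y)+\varepsilon$. In both cases, the report is at least the optimum minus $\varepsilon$.

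**Lower bounds.** If $g$ is 2-Lipschitz, then $R_g/2$ is 1-Lipschitz in $W_1$. For concave $g$ it is also risk-averse. This follows from Lemma B.1 as $\eta\to0$, since each $u_f$ is a nonnegative combination of functions $(y-t)_+$. The Gini distortion therefore gives $\Omega(\varepsilon^{-5/2})$, by Theorem 5.4 and Lemma B.2.

For the full class, choose disjoint blocks in $[0,1/2]$ with lengths $1/(4j^2)$, $j\ge1$. In block $j$, place $\lfloor2^j/(4j^2)\rfloor$ disjoint intervals of length $2^{-j}$. On each such interval $[a,a']$, set $g(p)=\min\{2p-a,a'\}$. Elsewhere set $g(p)=p$. This is a 2-Lipschitz distortion. It is concave on each interval of block $j$, with gap $2^{-j-1}$.

For small $\Delta=250\varepsilon$, choose $j$ with $2^{-j-2}<\Delta\le2^{-j-1}$. The interval $[1/2,1]$, with $p_0=3/4$ and $p_1=3/4+\Delta$, is a $(\Delta,4\Delta^2)$-window. Proposition D.1 gives $N_g(\varepsilon)=\Omega(\varepsilon^{-3}/\log^2(1/\varepsilon))$. ∎

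## F Limitations

**Horizon and logarithms.** The bounds match for fixed $H$ and $K$. We have not optimized the logarithmic powers or the constants, and we do not determine the infinite-horizon exponent.

**Worst-case analysis.** The hard MDP depends on $\varepsilon$, so faster asymptotic rates on a fixed finite MDP remain possible. CUBS does not exploit action gaps, and its running time is exponential in the level count.

**General objectives.** Theorem 5.6 concerns optimal values. Policy guarantees and the measure-by-measure formula are proved only for spectral risk.
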